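# The Breakdown Point of Double Over-parameterization Is the Ratio of Its Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double over-parameterization fits a corrupted low-rank matrix by $UU^\top+G\circ G-H\circ H$, training the sparse factors $\alpha$ times faster than $U$. For commuting measurements, gradient flow from vanishing initialization is known to solve a convex program with weight $1/\alpha$, whose success does not depend on the sizes of the outliers. We ask how many outliers of arbitrary size the flow withstands in robust PCA. For well-conditioned incoherent matrices the answer is $(1+o(1))\alpha$. Any $(1-\varepsilon)\alpha$ outliers are removed exactly, while $\lfloor\alpha\rfloor+2$ outliers, at most two per row, can cause unbounded error. At the recommended ratio $\alpha=\sqrt n$, the flow therefore tolerates about $\sqrt n$ outliers where the convex program tolerates order $n$. We also find the sharp tradeoff between the number of outliers per row and their dynamic range. Both results follow from a threshold for one quantity, the integral over magnitude levels of the spectral norm of the truncated corruption.

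## 1 Introduction

Implicit regularization promises that an unregularized, over-parameterized model can do the work of a convex penalty. We test this promise on robust PCA, where one observes
$$Y=X_\star+S_\star\in\mathbb R^{n\times n}$$
with $X_\star\succeq0$ of low rank and $S_\star$ sparse. The standard estimator is
$$\min_{X\succeq0,\,S}\ \|X\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad X+S=Y.\tag{1}$$

**Robustness to gross corruptions.** The guarantees for (1) place no restriction on the magnitudes of the outliers [2, 3, 4]. You, Zhu, Qu and Ma [1] proposed an alternative. They over-parameterize both components and run gradient descent on the squared error, with learning rates in ratio $\alpha$. For commuting measurements they proved that the limit solves the analogue of (1) with $\lambda=1/\alpha$. They stated the same conclusion as a general observation, and inferred that $\alpha=\sqrt n$ inherits the guarantee of [2]. The entrywise measurements of robust PCA do not commute, so their theorem does not cover this inference.

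**Beyond commuting measurements.** Later guarantees for unknown rank use an $\ell_1$ loss and Gaussian measurements [5, 6]. For robust PCA with that loss, the rank-$r$ factorizations of the truth are strict saddles once the rank is over-specified [7]. It is also known that factorized gradient flow need not minimize the nuclear norm, with counterexamples in matrix completion [8, 9]. Its trajectory differs numerically from that of the corresponding mirror flow [10]. These results do not say which corruptions double over-parameterization can remove.

**Overview of results and contributions.** We determine the *breakdown point* [11] of the method, the least number of outliers that can make its error arbitrarily large.

- *Breakdown point.* It equals $(1+o(1))\alpha$. In particular, the gradient-flow form of the observation in [1] fails for robust PCA, on instances that (1) solves exactly.
- *Dynamic range.* With $d$ outliers per row, all within a factor $\rho$ of each other, the worst-case threshold is $d(1+\log\rho)=(1+o(1))\alpha$.
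- *A common cause.* Both thresholds are cases of $\Phi(S_\star)=\alpha$, for an explicit functional $\Phi$ that we call the load.

| $\alpha=1/\lambda=\sqrt n$ | Convex program | Gradient flow |
|---|---|---|
| Arbitrary outliers tolerated | at least order $n$ | $(1+o(1))\sqrt n$ |
| Dynamic range tolerated with $d=o(\sqrt n)$ per row | unlimited | $\exp\big((1+o(1))\sqrt n/d\big)$ |

*Table 1: Worst-case robustness when rank, incoherence and condition number are bounded.*

## 2 Main Results

### 2.1 The Model and Its Gradient Flow

All data matrices are symmetric. An *outlier* is a nonzero entry of $S_\star$ on or above the diagonal, and $\Omega$ is the $0/1$ support matrix of $S_\star$. The *dynamic range* $\rho$ is the ratio of the largest outlier magnitude to the smallest.

Write $X_\star=V\Lambda V^\top$, where $V\in\mathbb R^{n\times r}$ has orthonormal columns and $\Lambda\succ0$ has condition number $\kappa$. The incoherence is $\nu=\max_i\|e_i^\top V\|^2$, usually written $\mu r/n$. We use $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|_{\rm row}$ for the largest absolute row sum. Absolute values and the relation $\le$ are entrywise.

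Following [1], let $U,G,H\in\mathbb R^{n\times n}$ and
$$X=UU^\top,\qquad S=G\circ G-H\circ H,\qquad R=Y-X-S,\qquad f=\tfrac14\|R\|_F^2 .$$
Gradient flow with learning rate ratio $\alpha$ is
$$\dot U=RU,\quad \dot G=\alpha R\circ G,\quad \dot H=-\alpha R\circ H,\qquad U_0=\gamma I,\quad G_0=H_0=\gamma\mathbf 1\mathbf 1^\top.\tag{2}$$
For every $\gamma>0$ it converges, and $X_\infty(\gamma)+S_\infty(\gamma)=Y$ (Appendix A).

The flow *recovers* $X_\star$ if $X_\infty(\gamma)\to X_\star$ as $\gamma\to0$. It *breaks down* on a class of corruptions if $\liminf_{\gamma\to0}\|X_\infty(\gamma)-X_\star\|$ is unbounded over the class.

### 2.2 Breakdown Point and Dynamic Range

Throughout, $\varepsilon\in(0,1)$ and $c=(\varepsilon/(1000\kappa))^5$. We have not optimized this constant.

**Theorem 1 (Breakdown point).**

(a) *If $2/c\le\alpha\le c/(2\nu)$, the flow recovers $X_\star$ from every corruption with at most $(1-\varepsilon)\alpha$ outliers.*

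(b) *If $1<\alpha\le n-2$, then for every $X_\star$ the flow breaks down on corruptions with $\lfloor\alpha\rfloor+2$ outliers and at most two nonzero entries per row.*

Thus, for bounded $\kappa$, the breakdown point is $(1+o(1))\alpha$ whenever $\alpha\to\infty$ and $\alpha\nu\to0$.

**Theorem 2 (Dynamic range).** *Consider corruptions with at most $d\ge1$ nonzero entries per row.*

(a) *If $\alpha\le c/(2\nu)$ and $d\le\sqrt c\,\alpha$, the flow recovers $X_\star$ whenever $d(1+\log\rho)\le(1-\varepsilon)\alpha$.*

(b) *If $d<\alpha\le n/4$ and $X_\star$ has positive entries, the flow breaks down on the corruptions with $d(1+\log\rho)\le\alpha/(1-2\alpha/n)$.*

For comparison we record a guarantee of the type in [3, 4], with explicit constants.

**Proposition 1.** *If $\|\Omega\|\le\alpha/2$, $\alpha\nu\le1/5$ and $\nu\|\Omega\|_{\rm row}\le1/10$, then $(X_\star,S_\star)$ is the unique solution of (1) with $\lambda=1/\alpha$.*

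Since $k$ outliers give $\|\Omega\|\le\sqrt{2k}$, the convex program tolerates any $\min\{\alpha^2/8,\,1/(10\nu)\}$ outliers when $\alpha\nu\le1/5$.

### 2.3 The Load of a Corruption

For $\tau\ge0$, let $S^{[\tau]}$ have entries $|S_{ij}|\,\mathbf 1\{\tau|S_{ij}|\le1\}$. Define the *load* and its row-sum version by
$$\Phi(S)=\int_0^\infty\|S^{[\tau]}\|\,d\tau,\qquad \Psi(S)=\int_0^\infty\|S^{[\tau]}\|_{\rm row}\,d\tau .$$
Both are scale invariant, and both are continuous on matrices with a fixed support. For $k$ outliers with at most $d$ nonzero entries per row,
$$\Phi(S)\le\Psi(S)\le\min\{k,\ d(1+\log\rho)\}.\tag{3}$$
The bound $k$ is the triangle inequality. For the other bound, the entries of $S^{[\tau]}$ are at most $\min\{s_{\max},1/\tau\}$ and vanish for $\tau>1/s_{\min}$, where $s_{\max}$ and $s_{\min}$ are the extreme outlier magnitudes.

**Intuitions.** Put $L=\log(1/\gamma)$. As in diagonal linear networks [12], the sparse factors absorb an outlier of size $s$ at about time $L/(\alpha s)$. Until then the outlier stays in the residual and amplifies $U$. For nonnegative outliers, the logarithm of the total amplification can reach $\Phi(S_\star)L/\alpha$. Once it reaches $L$, the factor $U$ fits whichever outlier is currently the largest.

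**Implications.** Since $\int_0^\infty S_\star^{[\tau]}d\tau=\Omega$, the convex guarantee involves the *norm of an integral*, while the flow is governed by the *integral of the norm*. The two can differ greatly because outliers in different rows pass their amplification on to one another.

Extreme magnitudes are not needed for a gap. Take $X_\star=\mathbf 1\mathbf 1^\top$, $\alpha=\sqrt n$ and $d=\lfloor\sqrt n/2\rfloor$ with $n$ large. Proposition 1 covers all magnitudes. By Theorem 2(b), the flow breaks down on outliers that are all within a factor $3$ of each other.

## 3 Threshold Analysis of the Gradient Flow

The next two theorems place the worst-case threshold at load $\alpha$.

**Theorem 3 (Below the threshold).** *The flow recovers $X_\star$ if*
$$\Phi(S_\star)\le(1-\varepsilon)\alpha$$
*and*
$$\|\Omega\|_{\rm row}\le\alpha,\qquad\|\Omega^2\|_{\rm row}\le c\alpha^2,\qquad\nu\,(\alpha+\Psi(S_\star))\le c.\tag{4}$$

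**Theorem 4 (Above the threshold).** *Let $B\ge0$ be symmetric, with zero last row and outliers $b_1>\dots>b_m>1$, where $m\ge1$. Suppose that*
$$\Phi(B)<\alpha<\Phi(B+e_ne_n^\top).\tag{5}$$
*Let $B_j$ be $B$ with its $j$ largest outliers deleted. Let $N\ge0$ be symmetric and vanish on the support of $B+e_ne_n^\top$. Assume that for $0\le j\le m$ the support graph of $B_j+e_ne_n^\top+N$ is connected once zero rows are discarded.*

*Then for every sufficiently small $\chi>0$ there is $\zeta>0$ such that every symmetric $Y$ with $\|Y-(B+e_ne_n^\top+\chi N)\|_{\max}\le\zeta$ satisfies*
$$\lim_{\gamma\to0}X_\infty(\gamma)\,e_n=Ye_n .$$

So the entire last column of the data, including its outlier, ends up in the low-rank component. The proofs are in Appendices B and C. We comment on the assumptions.

- The first two conditions in (4) limit the degrees of the support graph, and the third is an incoherence condition. The quantity $\Psi$ may be much larger than $\alpha$.
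- We have $\Phi(B+e_ne_n^\top)=\Phi(B)+1-1/b_m$, and a star centered at $n$ is always an admissible $N$. After rescaling, Theorem 4 therefore applies to every nonzero $B\ge0$ with distinct outliers, an empty row and load in $(\alpha-1,\alpha)$. The failure persists on an open set of data.
- As in [1], the instance is fixed, time tends to infinity, and then $\gamma$ tends to zero. We give no estimate of how small $\gamma$ must be.

## 4 Explicit Corruptions

We now deduce Theorems 1 and 2. Both parts (a) follow from Theorem 3 and (3), because $\|\Omega\|_{\rm row}\le\min\{k,d\}$ and $\|\Omega^2\|_{\rm row}\le\min\{2k,d^2\}$.

For parts (b) we use scale equivariance. Replacing $(Y,\gamma,t)$ by $(MY,\sqrt M\gamma,t/M)$ multiplies $X$ and $S$ by $M$.

### 4.1 A Path: Proof of Theorem 1(b)

Let $m=\lfloor\alpha\rfloor$. Let $B$ be the path on the vertices $n-m-1,\dots,n-1$, with edge weights $q^m,\dots,q$ in that order. Let $N$ be the edge $\{n-1,n\}$. The connectivity assumption holds.

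By (3), $\Phi(B)\le m$. The inequality is strict for $m\ge2$, since distinct edges have no common top eigenvector. As $\alpha>1$, this gives $\Phi(B)<\alpha$. Bounding each spectral norm below by the largest entry gives
$$\Phi(B+e_ne_n^\top)\ge(m+1)(1-1/q)>\alpha$$
for large $q$.

Fix $\chi$ as in Theorem 4 and put $S_\star=M(B+e_ne_n^\top+\chi N)$. It has $m+2$ outliers and at most two nonzero entries per row. For large $M$ the theorem applies to $Y/M$, so $(X_\infty(\gamma)-X_\star)_{nn}\to M$. ∎

**Random sign patterns do not help.** Let the signs on and above the diagonal be independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. Suppose $1<\alpha\le n/2-2$. With probability at least $1-n(1-p/2)^{n/2}$, a greedy search finds a positive diagonal entry with a positive path of $m+1$ edges attached to it.

Give these entries the magnitudes above, and give all other outliers magnitude $1$. The same proof yields breakdown. Hence, for fixed $p$, almost every sign pattern admits magnitudes that defeat the flow. By contrast, optimality of $(X_\star,S_\star)$ in (1) depends on $S_\star$ only through its signs.

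### 4.2 Blocks: Proof of Theorem 2(b)

Let $J=\lfloor(n-1)/d\rfloor$, so that $Jd\ge n/2\ge2\alpha$. Define $x\in(0,1)$ by $d+(d(J-1)+\frac12)x=\alpha$, and put $q=1/(1-x)$. Let $B$ be block diagonal, with constant $d\times d$ blocks of values $q,\dots,q^J$ and zeros elsewhere. Then
$$\Phi(B)=d+d(J-1)x=\alpha-x/2,\qquad\Phi(B+e_ne_n^\top)=\alpha+x/2 .$$
The dynamic range of $B+e_ne_n^\top$ is $q^J$. From $\log q\le x/(1-x)$ and $x<(\alpha-d)/(d(J-1))$ we get
$$d(1+J\log q)<d+\frac{\alpha-d}{1-\alpha/(Jd)}\le\frac{\alpha}{1-2\alpha/n}.$$
Perturb the outliers of $B$ to make them distinct, preserving this inequality and (5).

Let $\Omega$ be the support of $B+e_ne_n^\top$, and let $N=X_\star-\Omega\circ X_\star$. This $N$ is admissible because it joins $n$ to every other vertex. Put
$$S_\star=\chi^{-1}(B+e_ne_n^\top)-\Omega\circ X_\star .$$
Then $\chi Y=B+e_ne_n^\top+\chi N$. For small $\chi$, the dynamic range of $S_\star$ obeys the stated bound. By Theorem 4, the limiting error at $(n,n)$ is $\chi^{-1}-(X_\star)_{nn}$, which is unbounded as $\chi\to0$. ∎

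## 5 Conclusion

In robust PCA the learning rate ratio acts as a budget, and each outlier at a new scale spends one unit of it. This gives a breakdown point of $(1+o(1))\alpha$ and an unavoidable logarithmic dependence on the dynamic range.

The load ignores cancellation between signs. For bounded $\kappa$, $\mu r$ and $\rho$, Theorem 2(a) covers a constant fraction of outliers when $\alpha$ is a small multiple of $n$. It does not cover a constant fraction of Gaussian outliers at $\alpha=\sqrt n$, the setting of the experiments in [1], and our counterexamples do not contradict those experiments. A signed version of the load is a natural candidate for the threshold there.

## Appendix A: Basic Identities and the Convex Program

**Identities.** Let $L=\log(1/\gamma)$, $\Xi_t=\int_0^tR$ and $Q=G\circ G+H\circ H$. As in [1], $G=\gamma e^{\alpha\Xi}$ and $H=\gamma e^{-\alpha\Xi}$ entrywise. Hence
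$$S=2\gamma^2\sinh(2\alpha\Xi),\quad Q=2\gamma^2\cosh(2\alpha\Xi),\quad\dot S=2\alpha Q\circ R,\quad\dot Q=2\alpha S\circ R.\tag{6}$$
Since $\dot\Xi=Y-X-S$ and $S_{ij}$ has the sign of $\Xi_{ij}$,
$$|\Xi_{ij}(t)|\le\int_0^t|Y_{ij}-X_{ij}|.\tag{7}$$
Moreover,
$$-\dot f=\|RU\|_F^2+\alpha\sum_{i,j}Q_{ij}R_{ij}^2\ \ge\ 8\alpha\gamma^2f.\tag{8}$$
So $R$ decays exponentially. By (2), the flow exists for all time and converges to a point with $R=0$.

Below, $\gamma$ is always sufficiently small. The notation $o(\cdot)$ refers to $\gamma\to0$ with all other data fixed, uniformly on the time interval in question. Differential inequalities for norms hold almost everywhere.

**Proof of Proposition 1.** Let $P=I-VV^\top$ and $\mathcal T(F)=F-PFP$. For symmetric $F$ supported on $\Omega$,
$$\|\mathcal T(F)\|_{\max}\le3\nu\|F\|_{\rm row}\le0.3\|F\|_{\max}.$$
Therefore $F=\lambda\operatorname{sign}(S_\star)-\Omega\circ(VV^\top-\mathcal T(F))$ has a solution with $\|F\|_{\max}\le1.2\lambda/0.7<2\lambda$. In particular $\|F\|<1$.

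The matrix $\Gamma=VV^\top+PFP$ equals $\lambda\operatorname{sign}(S_\star)$ on $\Omega$, and its other entries have magnitude at most $0.8\lambda$. Also $I-\Gamma=P(I-F)P\succeq0$. So every feasible pair has objective at least $\langle\Gamma,Y\rangle$, with equality at $(X_\star,S_\star)$.

Equality forces $PXP=0$ and forces $S$ to be supported on $\Omega$. Then $S-S_\star$ is supported on $\Omega$ and fixed by $\mathcal T$, so it is zero. ∎

## Appendix B: Proof of Theorem 3

By scaling, assume $\lambda_{\min}(\Lambda)=1$. Write $\Phi,\Psi$ for the values at $S_\star$, and set
$$\delta=\varepsilon/100,\quad\eta=\delta/\kappa,\quad\beta=\eta^2/4,\quad\omega=1+1/\beta,\quad\theta=50\kappa\omega^2\nu.$$
Since $c=10^{-5}\eta^5$ and $\omega\le5/\eta^2$, condition (4) gives
$$\|\Omega^2\|_{\rm row}\le\beta^2\alpha^2,\qquad20\,\theta(\alpha+\Psi)\le\delta.\tag{9}$$
The vector $w=\mathbf 1+\Omega\mathbf 1/(\beta\alpha)$ then satisfies $1\le w_i\le\omega$ and $\Omega w\le\beta\alpha w$.

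Let $D=X_\star-X$ and $E=S_\star-S$, so that $R=D+E$. With $I_t=[(t-\sqrt L)_+,t]$, put
$$\bar D_t=\max_{I_t}\|D\|_{\max},\qquad\bar E_t=\max_{I_t}\|E\|_{\rm row},\qquad A_t=S_\star^{[\alpha t/((1+9\delta)L)]}.$$
Fix $\tau_\star\ge11$, independent of $\gamma$, such that $A_{t/2}=0$ for $t\ge(\tau_\star-1)L$. Let $T\le\tau_\star L$ be the largest time such that
$$t\|D_t\|_{\max}\le\frac{\delta L}\alpha\quad\text{and}\quad\int_0^t\bar D\le\frac{\delta L}\alpha\qquad\text{for all }t\le T.\tag{10}$$
We bound $E$ by $D$ and then $D$ by $E$, in the spirit of the entrywise analysis in [13].

**Bounds on the sparse error.** Lemma 1 below gives
$$|E_t|\le A_t+\bar D_t\,\Omega+o(1)\qquad(t\le T).\tag{11}$$
Since $\int_0^\infty\|A_t\|dt=(1+9\delta)L\Phi/\alpha$ and $\|\Omega\|\le\alpha$,
$$\int_0^T\|E\|\le(1-\varepsilon+11\delta)L.\tag{12}$$
For $t\ge\eta L$, (10) and (11) give $|E_t|\le\frac2{\alpha\eta}\Omega+o(1)$. Hence
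$$|E_t|\,w\le\eta w,\quad\text{and so}\quad\|E_t\|\le\eta\qquad(\eta L\le t\le T).\tag{13}$$

**Closing the bootstrap.** Lemma 2 below gives $\|D_t\|_{\max}\le\theta$ on $[0,T]$. Combined with (11) and $\theta\alpha\le\frac12$, it also gives, for $t\ge5L$,
$$\|D_t\|_{\max}\le\theta\|A_{t-\sqrt L}\|_{\rm row}+\tfrac12\max_{[t-2\sqrt L,\,t]}\|D\|_{\max}+o(1).$$
For $t\ge10L$, iterate this $\lfloor\sqrt L\rfloor$ times. All times involved lie in $[t/2,t]$, and $A_t$ is nonincreasing. Therefore, on $[0,T]$,
$$\|D_t\|_{\max}\le\varphi(t)+o(1),\qquad\varphi(t):=\theta\,\mathbf 1\{t\le10L\}+2\theta\|A_{t/2}\|_{\rm row}.$$
The function $\varphi$ is nonincreasing, and by (9),
$$\int_0^\infty\varphi\le10\theta L(\alpha+\Psi)/\alpha\le\delta L/(2\alpha).$$
So both left-hand sides in (10) are at most $\delta L/(2\alpha)+o(L)$, and $T=\tau_\star L$. By the choice of $\tau_\star$, we have $\bar D_T=o(1)$, and then $E_T=o(1)$ by (11).

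**Passing to infinite time.** In the coordinates $(U,G/\sqrt\alpha,H/\sqrt\alpha)$, (2) is the ordinary gradient flow of a polynomial $f\ge0$ that does not depend on $\gamma$. At time $T$ these coordinates are bounded and $f(T)=o(1)$.

Łojasiewicz's inequality [15] states that on any closed ball there are $a\in(0,1)$ and $b,f_0>0$ such that $\|\nabla f\|\ge bf^{1-a}$ wherever $f\le f_0$. While the trajectory stays in a fixed large ball, its length after $T$ is therefore at most $f(T)^a/(ab)=o(1)$. So it never leaves the ball, and $X_\infty(\gamma)=X_\star+o(1)$. ∎

**Lemma 1.** *Condition (10) implies (11).*

*Proof.* Fix an entry and drop its indices. Let $s$ be its value in $S_\star$. The scalar equation is invariant under changing all signs, so assume $s\ge0$. By (7) and (10), $|\Xi_t|\le st+\delta L/\alpha$.

**Case 1: $s=0$.** Then $|S|\le\gamma^{2-2\delta}$ by (6).

**Case 2: $s>0$.** Put $u=L/(\alpha s)$. Until time $(1-2\delta)u$ we have $|S|\le\gamma^{2\delta}$. At that time, $\Xi\ge(1-3\delta)L/\alpha-o(1)$.

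Afterwards $|D|\le s/6$ by (10), so $\dot S=2\alpha Q(s+D-S)$ keeps $S$ in $[0,7s/6]$. Thus $|E|\le s+o(1)$ throughout. This proves (11) for $t\le(1+9\delta)u$, where the entry of $A_t$ is $s$.

After time $(1-2\delta)u$, we have $\dot\Xi\ge s/3$ as long as $S\le s/2$. The level $S=s/2$ corresponds to $\Xi=L/\alpha+O(1)$. Hence $S\ge s/2$ from time $(1+7\delta)u+O(1)$ on.

For $t>(1+9\delta)u$, integrate $\dot E=-2\alpha Q(E+D)$ over $I_t$, where $Q\ge s/2$. This gives $|E_t|\le\bar D_t+se^{-\alpha s\sqrt L}$. ∎

**Lemma 2.** *Under (12) and (13), $\|D_t\|_{\max}\le\theta$ for $t\le T$, and $\|D_t\|_{\max}\le\theta\bar E_t+o(1)$ for $5L\le t\le T$.*

*Proof.* With $M=X_\star+E$,
$$\dot U=MU-UU^\top U,\qquad\dot X=MX+XM-2X^2.$$

**Step 1: early times.** For $t\le\min\{T,\eta L\}$,
$$\|U_t\|_F\le\sqrt n\,\gamma\exp\Big(\delta L+\int_0^t\|E\|\Big)\le\sqrt n\,\gamma^{\varepsilon-12\delta}.\tag{14}$$
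So $\|D_t\|_{\max}\le\kappa\nu+o(1)$, and we may assume $T>\eta L$. Also $\int_0^{\eta L}\|R\|\le L$, which gives $\|X_{\eta L}^{-1}\|\le\gamma^{-4}$. From time $\eta L$ on we have $\|M\|\le2\kappa$, and the equation for $X$ keeps $\|X\|\le2\kappa$.

**Step 2: a moving signal subspace.** We transport the signal subspace along the flow, an idea used in [14]. Let $P=I-VV^\top$, and define $Z$ by
$$\dot Z=PEW-Z\Theta,\qquad W=V+Z,\qquad\Theta=\Lambda+V^\top EW,\qquad Z_{\eta L}=0.$$
Then $V^\top Z=0$, $\Theta=V^\top MW$ and $\dot W=MW-W\Theta$.

Suppose $\|Z\|\le1$ and $\|e_i^\top Z\|\le w_i\sqrt\nu$ for all $i$. Then the symmetric part of $\Theta$ is at least $\frac23I$, and $\|PEW\|\le2\|E\|$. Moreover,
$$\|e_i^\top PEW\|\le2\sqrt\nu\,(|E|w)_i+2\sqrt\nu\|E\|\le4\sqrt\nu\min\{\eta w_i,\ \omega\|E\|_{\rm row}\}.$$
Variation of constants gives $\|Z\|\le3\eta$ and $\|e_i^\top Z\|\le6\eta w_i\sqrt\nu$. So the supposition persists until $T$, and the rows of $W$ have norm at most $2\omega\sqrt\nu$.

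Applying the same formula on $I_t$, for $t\ge5L$ and $u\in[t-\sqrt L/2,t]$, gives
$$\|Z_u\|\le3\bar E_t+o(1),\qquad\|e_i^\top Z_u\|\le6\omega\sqrt\nu\,\bar E_t+o(1).\tag{15}$$

**Step 3: the transverse part.** Let $\Pi=I-WV^\top=P-ZV^\top$ and $U^\perp=\Pi U$. We have $\dot W=\Pi MW$, $X_\star\Pi=0$ and $\|\Pi\|\le1+3\eta$. Hence
$$\dot U^\perp=\Pi EU^\perp-U^\perp U^\top U .$$
The last term cannot increase $\|U^\perp\|_F$. By (14) and (12),
$$\|U_t^\perp\|_F\le\sqrt n\,\gamma\exp\Big(\delta L+(1+3\eta)\int_0^t\|E\|\Big)\le\sqrt n\,\gamma^{\varepsilon-15\delta}.$$
With $\Sigma=V^\top XV$, it follows that $X=W\Sigma W^\top+o(1)$. So $\|D\|_{\max}\le\kappa\nu+8\kappa\omega^2\nu+o(1)\le\theta$, which is the first claim.

**Step 4: the signal part.** The inverse of $X$ obeys $\frac d{dt}X^{-1}=-X^{-1}M-MX^{-1}+2I$. Therefore $K=W^\top X^{-1}W$ satisfies the linear equation
$$\dot K=-\Theta^\top K-K\Theta+2W^\top W.$$
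For $t\ge4L$ this gives
$$\|K_t\|\le\gamma^{-4}e^{-4(t-\eta L)/3}+\tfrac32(1+9\eta^2)\le2.$$
Since $V^\top W=I$, Cauchy–Schwarz gives $\|x\|^4\le(x^\top\Sigma x)(x^\top Kx)$ for all $x$. Hence $\Sigma\succeq\frac12I$.

Let $\Delta=\Sigma-\Lambda$. Substituting $XV=W\Sigma+o(1)$ into the equation for $X$ yields
$$\dot\Delta=-\Sigma\Delta-\Delta\Sigma+F,\qquad F=V^\top EW\Sigma+\Sigma W^\top EV-2\Sigma Z^\top Z\Sigma+o(1).$$
Here $\|F\|\le8\kappa\|E\|+\kappa\|Z\|+o(1)$. For $t\ge5L$, integrate over $[t-\sqrt L/2,t]$ and use (15). This gives $\|\Delta_t\|\le11\kappa\bar E_t+o(1)$.

Finally, $-D=V\Delta V^\top+Z\Sigma W^\top+V\Sigma Z^\top+o(1)$. Therefore
$$\|D_t\|_{\max}\le(11+24\omega^2+12\omega)\kappa\nu\bar E_t+o(1)\le\theta\bar E_t+o(1).\qquad∎$$

## Appendix C: Proof of Theorem 4

By (5), $\tau_c:=\alpha-\Phi(B)+1/b_m$ lies in $(1/b_m,1)$. Fix
$$1/b_m<\tau_0<\tau_1<\tau_c<\tau_2<\tau_3<\tau_4<1,\qquad T_i=\tau_iL/\alpha .$$
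We choose small parameters in this order: $\sigma$, then $\chi\le\sigma^2$, then $\zeta\le\chi$, then $\gamma$. Constants $C$ and $O(\cdot)$ depend only on $B,N,\alpha$ and the $\tau_i$. Constants $C_\chi$ may also depend on $\chi$. Entries in the support of $B$ are called *large*. In this appendix, $P=I-e_ne_n^\top$.

Lemmas 3 and 4 below show that $U$ starts to fit the entry $(n,n)$ before the sparse factors do. Precisely, there is a time $T'\le T_2$ at which
$$\|X\|+\|S\|\le C,\quad\|R\|_F\le1-\frac\sigma3,\quad\max_j|\Xi_{nj}|\le\frac{\tau_3L}\alpha,\quad\Xi_{ij}\ge\frac L\alpha-C\ \text{ on large entries}.\tag{16}$$
We show that this is never undone.

**An energy identity for each row.** By (2) and (6),
$$\frac d{dt}\Big[\frac12X_{ii}+\frac1{2\alpha}\sum_jQ_{ij}\Big]=\sum_jY_{ij}R_{ij}-\sum_jR_{ij}^2.\tag{17}$$
Sum over all $i$ and integrate from $0$. With $\xi=\|\Xi_t\|_{\max}$, this gives $e^{2(\alpha\xi-L)}\le C(1+\xi)$. The inequality fails at $\alpha\xi=L+\log L$, so by continuity
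$$\|\Xi_t\|_{\max}\le(L+\log L)/\alpha\qquad\text{for all }t.\tag{18}$$

Now sum (17) over $i<n$ and integrate from $T'$. On large entries $Y_{ij}>0$, and $\Xi_{ij}(t)-\Xi_{ij}(T')\le C\log L$ by (16) and (18). All other entries of these rows have $|Y_{ij}|\le C\chi$. Hence
$$\int_{T'}^\infty\|PR\|_F^2\le C\chi L.\tag{19}$$

**The remaining loss.** Let $T''$ be the first time after $T'$ at which $\max_j|\Xi_{nj}|=\tau_4L/\alpha$, or $\gamma^{-3}$ if that comes first. On $[T',T'']$ we have $|S_{nj}|\le Q_{nj}\le2\gamma^{2(1-\tau_4)}$. Since $\|R\|_F$ is nonincreasing, it follows that $\|Xe_n\|\le C$ and $X_{nn}\ge\sigma/4$.

The identity $R_{nn}X_{nn}=(RUU^\top)_{nn}-\sum_{j<n}R_{nj}X_{jn}$ then gives
$$|R_{nn}|\le C\sigma^{-1}\big(\|RU\|_F+\|PR\|_F\big).$$
By (8) and (19), $\int_{T'}^{T''}f\le C\chi L/\sigma^2$. Cauchy–Schwarz and integration by parts now yield
$$\Big(\int_{T'}^{T''}\!\sqrt{-\dot f}\Big)^2\le\int_{T'}^{T''}\!\frac{dt}{1+t-T'}\int_{T'}^{T''}\!(1+t-T')(-\dot f)\le4L\Big(f(T')+\int_{T'}^{T''}\!f\Big)\le\frac{C\chi L^2}{\sigma^2}.\tag{20}$$

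**Putting things together.** Multiply $Y=X+R+S$ by $R$ on the left and by $e_n$ on the right, and integrate over $[T',T'']$:
$$(\Xi_{T''}-\Xi_{T'})Ye_n=\int RXe_n+\int R^2e_n+\int RSe_n .$$
We bound the three terms.

- Since $\|RXe_n\|\le C\|RU\|_F$, the first has norm at most $C\sqrt\chi L/\sigma$, by (8) and (20).
- The second has norm at most $4\int f\le C\chi L/\sigma^2$.
- The third equals $[\Xi Se_n]_{T'}^{T''}-\int\Xi\dot Se_n$. By (6) and (8), $|\dot S_{nj}|\le2\sqrt{\alpha Q_{nj}}\sqrt{-\dot f}$. By (18) and (20), this term is $O(L^2\gamma^{1-\tau_4})=o(1)$.

Since $Ye_n=e_n+O(\chi)$, using (18) once more gives
$$\|(\Xi_{T''}-\Xi_{T'})e_n\|\le C\sqrt\chi\,L/\sigma<(\tau_4-\tau_3)L/\alpha$$
for small $\chi$. So $T''=\gamma^{-3}$. By (8), $\int_{\gamma^{-3}}^\infty\|R\|=o(1)$. Hence $S_\infty(\gamma)e_n\to0$ by (6), and $X_\infty(\gamma)e_n\to Ye_n$. ∎

**Lemma 3 (The amplifications add up).** *Let $c_1=(\tau_c-\tau_1)/\alpha$. Then $\|X\|\le\gamma^{c_1}$ on $[0,T_1]$, and*
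$$\log\|U_t\|_F=t-\tau_cL/\alpha+O(\chi L)\qquad(T_0\le t\le T_1).$$
*At time $T_0$, every large entry satisfies $Y_{ij}-S_{ij}=o(1)$.*

*Proof.* Work on the maximal initial subinterval of $[0,T_1]$ on which $\|X\|\le\gamma^{c_1}$.

**Step 1: the residual.** By (6) and (7), $S_{ij}=o(1)$ on all entries that are not large.

Consider the large entry belonging to $b_j$, and drop its indices. Let $y_j$ be its value in $Y$, and put $t_j=L/(\alpha y_j)$. For small $\zeta$ we have $y_j>1$ and $0=:t_0<t_1<\dots<t_m<T_0$, with gaps of order $L$.

By (6), $0\le S\le y_j+\gamma^{c_1}$, and so $\Xi\le L/\alpha+C$. Also $\Xi_t\le y_jt+o(1)$, so
$$S_t\le2e^{-2\alpha y_j(t_j-t)}.\tag{21}$$
It follows that $\int_0^{t_j}S\le C$ and $\Xi_{t_j}\ge L/\alpha-C$. Comparing the two bounds on $\Xi$ gives $\int_{t_j}^t|y_j-S|\le C$ for $t\ge t_j$.

Define $A(t)\ge0$ to equal $b_j(1-S/y_j)_+$ on this entry, for each $j$, and to equal $e_ne_n^\top+\chi N$ elsewhere. Put $A_j=B_j+e_ne_n^\top+\chi N$, $j(t)=\max\{j:t_j\le t\}$ and $h(t)=\|A(t)-A_{j(t)}\|$. We have shown that
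$$\|R_t-A(t)\|\le C\zeta,\qquad\int h\le C.\tag{22}$$

**Step 2: growth under $A(t)$.** By Perron–Frobenius, the top eigenvalue $\lambda_j=\|A_j\|$ of $A_j$ is simple. Its unit eigenvector $p_j\ge0$ is positive exactly on the nonzero rows of $A_j$. These sets of rows are nested, so $p_j\ge p_{j+1}/C_\chi$. Let $g>0$ be the smallest gap between the top two eigenvalues of any $A_j$.

Let $\dot v=A(t)v$ with $v(0)=p_0$, and put $\ell(t)=\int_0^t\lambda_{j(u)}du$. By (21),
$$A(t)\ge\big(1-2e^{-2\alpha(t_{j+1}-t)}\big)_+A_j\qquad\text{on }[t_j,t_{j+1}],$$
and $A(t)\ge A_m$ after $t_m$. Comparison of nonnegative linear systems, one interval at a time, gives
$$v(t)\ge C_\chi^{-1}e^{\ell(t)}p_{j(t)}.$$

Put $z=v/\|v\|$ and $\varrho=z^\top A(t)z=\frac d{dt}\log\|v\|$. Then $\int_0^t\varrho\ge\ell(t)-C_\chi$. So the nonnegative function $k=\lambda_{j(t)}-z^\top A_{j(t)}z$ satisfies $\int k\le C_\chi$.

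**Step 3: growth under $R_t$.** We use a perturbation argument of the kind known for exponential dichotomies [16]. For a unit vector $x\perp z$, Ky Fan's inequality gives $x^\top A_jx+z^\top A_jz\le2\lambda_j-g$. Hence
$$x^\top A(t)x\le\varrho-g+2k+2h .$$
Write $u=U_tp_0/\gamma=az+x$ with $x\perp z$, and let $J=R-A$. From $\dot u=(A+J)u$ and $\dot z=Az-\varrho z$,
$$\dot a=\varrho a+2z^\top Ax+z^\top Ju,\qquad\tfrac12\tfrac d{dt}\|x\|^2=x^\top Ax+x^\top Ju .$$
The ratio $q=\|x\|/a$ starts at $0$. While $q\le1$,
$$\dot a\ge(\varrho-Cq-C\zeta)a,\qquad\dot q\le(-g+2k+2h+Cq+C\zeta)q+C\zeta .$$
As long as $C(q+\zeta)\le g/2$, Grönwall's inequality and $\int(k+h)\le C_\chi$ give $q\le C_\chi\zeta$. For small $\zeta$, this bound therefore holds throughout. Thus $\log a\ge\ell(t)-C_\chi(1+\zeta L)$.

Conversely, (22) gives $\log\|U_t\|_F\le-L+\ell(t)+C(1+\zeta L)$. Taking $C_\chi\zeta\le\chi$, we obtain
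$$\log\|U_t\|_F=\ell(t)-L+O(\chi L).$$

**Step 4: evaluation.** We have $\lambda_j=\|B_j\|+O(\chi)$ for $j<m$, and $\lambda_m=1+O(\chi)$. With $1/b_0:=0$,
$$\Phi(B)=\sum_{j=0}^{m-1}\|B_j\|\Big(\frac1{b_{j+1}}-\frac1{b_j}\Big).$$
So $\ell(t)-L=t-\tau_cL/\alpha+O(\chi L)$ on $[T_0,T_1]$. Since $\ell$ is increasing, $\|X\|\le\gamma^{2c_1-C\chi}<\gamma^{c_1}$ on our subinterval. The subinterval is therefore all of $[0,T_1]$.

Finally, by Step 1 each large entry has $|y_j-S|\le C/L$ at some time in $[t_j,T_0]$. The equation $\dot S=2\alpha Q(y_j-X-S)$ preserves this bound until $T_1$. ∎

**Lemma 4.** *There is a time $T'\le T_2$ at which (16) holds.*

*Proof.* Let $T'$ be the first time at which $\|U\|_F^2=\sigma$, or $T_2$ if that comes first. By Lemma 3, $T'>T_1$. Until $T'$ we have $\|X\|_{\max}\le\sigma$.

On entries that are not large, (7) gives $|\Xi_{ij}|\le(1+\zeta+\sigma)T_2\le\tau_3L/\alpha$, so $S_{ij}=o(1)$. On large entries, Lemma 3 and (6) give $|Y_{ij}-S_{ij}|\le\sigma$ on $[T_0,T']$, so $\Xi_{ij}\ge L/\alpha-C$. This proves all of (16) except the bound on $\|R\|_F$. It also shows that
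$$\|R-e_ne_n^\top\|_F\le C\sigma\qquad\text{on }[T_0,T'].$$

Put $a=\|U^\top e_n\|$ and $x=\|PU\|_F$. On this interval,
$$\dot a\ge a-C\sigma(a+x),\qquad\dot x\le C\sigma(a+x).$$
For small $\sigma$, the region $a\ge x$ is forward invariant. If it were not entered during $[T_0,T_1]$, then $\log\|U\|_F$ would grow there by at most $C\sigma L$, contradicting Lemma 3. So $a\ge x$ and $\dot a\ge(1-C\sigma)a$ on $[T_1,T']$.

If $T'=T_2$, Lemma 3 would give $\log a(T_2)\ge(\tau_2-\tau_c)L/\alpha-C\sigma L>0$, contradicting $a^2\le\sigma$. Hence $\|U_{T'}\|_F^2=\sigma$ and $X_{nn}(T')\ge\sigma/2$. Therefore, for small $\sigma$,
$$\|R_{T'}\|_F^2\le\big(1-\sigma/2+\zeta+o(1)\big)^2+C\sigma^2\le(1-\sigma/3)^2.\qquad∎$$
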